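# Dimension-Free Stability of Kalman Filtering with a Random Measurement Equation: Self-Adjoint Systems and Networks of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical stability conditions for a Kalman filter with random measurements decide whether the expected error covariance of one given system is finite. They do not decide whether it stays bounded as the numbers of states and sensors grow. We answer the latter question for two classes of systems. In both, the coefficients are uniformly bounded, the noises are uniformly non-degenerate, and the sensors are driven by independent finite Markov chains with uniformly positive transition probabilities. The first class contains every Hermitian state matrix, with no requirement of sparsity, geometry or spatial invariance. Here a size-independent bound exists if and only if a Hautus test holds uniformly after deleting any set of measurements whose loss is likely enough. The second class allows non-Hermitian dynamics, with exponentially decaying couplings, on uniformly observable networks of polynomial growth. Here the necessary and sufficient condition compares the growth of each single trajectory with the probability of missing it. Neither condition leaves a gap at the critical value. An example on directed trees shows that some structural assumption is needed. We apply the result to sensor scheduling on heterogeneous graphs.

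## 1 Introduction

A Kalman filter fed through an unreliable network has a random error covariance. Sinopoli et al. [1] showed that its expected value diverges when the packet arrival probability falls below a critical value. Their model was later extended to partial losses [2], Markov losses [3] and fading sensor networks [4].

For a system of fixed dimension, the critical value is now well understood. Mo and Sinopoli [5] found it for non-degenerate systems. Park and Sahai [6] found it for general systems with independent losses, and Rohr et al. [7] for diagonalizable systems over finite-state Markov channels. Marelli, Sui, Rohr and Fu [8] allowed an arbitrary state matrix and a random measurement equation, which covers many sensors, scheduling and packet loss at once. Their condition compares the growth of each block of modes with the probability that the block remains unobservable.

These conditions state that the error is finite, and say nothing on how it depends on the size of the network. Their proofs cannot be expected to do so, because they wait until an observability matrix has full column rank. For $n$ independent copies of a scalar system, the probability that this happens within a fixed horizon tends to zero with $n$, although the error of each copy does not change. In a large network some region is always in outage, and the issue is whether the errors produced there accumulate elsewhere.

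Large systems with reliable measurements have been studied under spatial invariance [9] and spatial decay [10]. For random measurements, Kar et al. [11] proved convergence in distribution for a fixed network, and Vakili and Hassibi [12] computed the limiting spectrum of the covariance for stable systems. Bounds can also be obtained from observers with precomputed gains. Such observers, however, need a channel capacity above the entropy of the plant [13], and Section 7.3 shows that they can fail by a wide margin where the Kalman filter succeeds.

The goal of this paper is to characterize when the expected error covariance has a bound that is independent of the numbers of states and sensors. We assume uniformly bounded coefficients and uniformly non-degenerate noises. Each sensor has its own random measurement equation, driven by an independent finite Markov chain with uniformly positive transition probabilities. This channel model is narrower than that of [8]. Within it, we obtain the following results.

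**Self-adjoint systems.** If the state matrix is Hermitian, a size-independent bound exists if and only if an explicit Hautus-type test holds. The matrices may be dense, the sensors may have any output dimension, and the underlying graph is arbitrary.

**Networks of polynomial growth.** For general dynamics with exponentially decaying couplings, on a uniformly observable network of polynomial growth, the bound exists if and only if no single trajectory grows fast enough to offset the probability of detecting it.

**Limits.** The latter condition is necessary for all systems. It is not sufficient on directed trees.

Three ideas in the proofs come from other areas. The first is to average a low-degree function of many variables into a polynomial of one variable, and apply Markov's inequality to it [14]. We combine this with Chebyshev expansions of smooth cutoffs, as Chen, Garza-Vargas, Tropp and van Handel [15] did for random matrices. The second is logarithmic convexity for self-adjoint evolutions [16]. The third is Datko's summation argument [17].

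Section 2 collects some background and Section 3 describes the model. Section 4 states the main result, Theorem 10, and Section 5 discusses its assumptions. Section 6 evaluates the probabilities that appear in it, and Section 7 applies it to sensor scheduling. The proof occupies Section 8, and Section 9 concludes.

## 2 Preliminaries

**Notation 1.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $X^*$ for the conjugate transpose, and $\rho(X)$ for the spectral radius. The vector $x_S$ equals $x$ on the index set $S$ and is zero elsewhere. A *constant* is a positive number that is the same for all systems of the family under study. The letter $c$ denotes constants that may change from line to line.

We use four standard facts.

**(F1)** If $\|Xx\|\le\|Yx\|$ for all $x$, then $X=EY$ with $\|E\|\le1$. Indeed, put $EYx=Xx$, and let $E$ vanish on the orthogonal complement of the range of $Y$.

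**(F2)** (Markov's inequality [18, Ch. 5].) A polynomial $p$ of degree at most $k$ satisfies $\max_{[0,s]}|p'|\le(2k^2/s)\max_{[0,s]}|p|$.

**(F3)** Let $0<a'<a$, and let $\mathsf T_k$ be the Chebyshev polynomials. There is a function $g(y)=\sum_kg_k\mathsf T_k(2y/a-1)$ on $[0,a]$ such that
$$g(y)=1/y\ \text{ on }[a',a],\qquad\sum_k|g_k|e^{\sqrt k}<\infty .$$
To obtain it, multiply $1/y$ by a cutoff of Gevrey order $3/2$ that vanishes near zero [19, Ch. 1]. Then $g(a(1+\cos\theta)/2)$ is a periodic Gevrey function of the same order, so that $g_k=O(e^{-ck^{2/3}})$.

**(F4)** Given $h$ open half-spaces of $\mathbb R^k$, the points of $\mathbb R^k$ have at most $(h+1)^k$ different membership patterns.

## 3 Problem formulation

Consider a system with state $x_t\in\mathbb C^n$ and a finite set $\mathcal V$ of sensors:
$$x_{t+1}=Ax_t+w_t,\qquad y_{t,i}=C_{t,i}^{(\varrho_{t,i})}x_t+v_{t,i},\quad i\in\mathcal V.\tag{1}$$
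The processes $(\varrho_{t,i})_{t\in\mathbb Z}$, $i\in\mathcal V$, are independent stationary finite Markov chains, with transition matrices $\Pi_i$. We write $\varrho_t=(\varrho_{t,i})_{i\in\mathcal V}$. Given these chains, $x_0$, $w_t$ and $v_{t,i}$ are independent, zero-mean and circularly-symmetric Gaussian, with covariances $P_0$, $Q$ and $R_{t,i}^{(\varrho_{t,i})}$.

For each channel state $e$, the matrices $C_{t,i}^{(e)}$ and $R_{t,i}^{(e)}$ have period $\tau$ in $t$. A lost or unscheduled packet corresponds to $C_{t,i}^{(e)}=0$. The Kalman filter knows the measurements and channel states before time $t$, and $P_t$ denotes its prediction error covariance.

We study a family $\mathfrak F$ of systems of the form (1). The dimensions, the sensors and all the matrices may differ from one member to another.

**Assumption 2.** The members of $\mathfrak F$ share the period $\tau$. There is a constant $c_0\ge2$ such that
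$$\|A\|\le c_0,\qquad\sum_{i,e}C_{t,i}^{(e)*}C_{t,i}^{(e)}\le c_0I,\qquad c_0^{-1}I\le Q,\,R_{t,i}^{(e)}\le c_0I,$$
and every entry of every $\Pi_i$ is at least $1/c_0$.

In particular, each chain has at most $c_0$ states. We measure performance by the asymptotic norm of the expected error covariance, as in [8].

**Definition 3.** For each system, let
$$G=\sup_{P_0\ge0}\ \limsup_{t\to\infty}\|\mathbb E P_t\|.$$
The family is *uniformly stable* if $\sup_{\mathfrak F}G<\infty$.

Thus, in a uniformly stable family, one constant bounds the asymptotic mean squared error of every normalized linear functional of the state, in every member.

## 4 Main result

The result is stated in terms of sets of measurements that fail to arrive.

**Definition 4.** An *entry* is a triple $(t,i,e)$, where $e$ is a channel state of sensor $i$. It is *received* if $\varrho_{t,i}=e$, and *missed* otherwise. The matrix $O_T$ stacks the block rows $C_{t,i}^{(e)}A^t$ of all entries with $0\le t<T$.

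An *outage of length $T$* is a set $\Sigma$ of such entries. We write $O_T(\Sigma)$ for $O_T$ with the rows in $\Sigma$ replaced by zeros, and
$$\pi(\Sigma)=\max_{\varrho_{-1}}\mathbb P(\text{all entries of }\Sigma\text{ are missed}\mid\varrho_{-1}).$$
If $\Sigma$ has length $\tau$, then $\Sigma^{[m]}$ is its repetition over $m$ periods, and
$$\Phi(\Sigma)=\lim_{m\to\infty}\pi(\Sigma^{[m]})^{1/m}.$$

The limit is evaluated in Section 6.

**Definition 5.** The family satisfies the *outage condition* if there are constants $T\in\tau\mathbb N$ and $L$ such that
$$\pi(\Sigma)^{1/2}\|A^Tx\|\le\tfrac12\|x\|+L\|O_T(\Sigma)x\|\tag{O}$$
for every member, every $x$ and every outage $\Sigma$ of length $T$.

It satisfies the *Hautus condition* if there is a constant $\eta$ such that
$$\|(A^\tau-\lambda I)x\|+\|O_\tau(\Sigma)x\|\ge\eta\|x\|\tag{H}$$
for every member, every $x$, every outage $\Sigma$ of length $\tau$, and every $\lambda>0$ with $\lambda^2\Phi(\Sigma)\ge1$.

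We consider two alternative structural assumptions.

**Assumption 6.** In every member, $A^\tau$ is Hermitian and positive semidefinite.

**Assumption 7.** In every member, $\mathcal V$ has a metric $\mathrm d$, the state is split into blocks $x(i)$, $i\in\mathcal V$, and the following hold.

1. Each ball of radius $r$ has at most $c_0(1+r)^{c_0}$ points.
2. Each $x(i)$ and each $y_{t,i}$ has dimension at most $c_0$.
3. The block $A(i,j)$, and the block of $C_{t,i}^{(e)}$ acting on $x(j)$, have norm at most $c_0e^{-\mathrm d(i,j)/c_0}$.
4. $\|O_\tau x\|\ge\|x\|/c_0$ for all $x$.

**Remark 8.** The period $\tau$ can be replaced by any fixed multiple. Hence Assumption 6 covers all Hermitian $A$, by taking $\tau$ even. Likewise, item 4 only asks for uniform observability over some fixed horizon when all entries are available.

**Remark 9.** Suppose that $A\ge0$, $\tau=1$, and sensor $i$ loses its packets independently with probability $q_i$. Then (H) says that, for every set $S$ of sensors, the remaining ones pass the Hautus test [20] uniformly at every $\lambda\ge\prod_{i\in S}q_i^{-1/2}$. This is a graded form of the sparse observability used in secure estimation [21].

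We can now state the main result, which is proved in Section 8.

**Theorem 10.** *Let $\mathfrak F$ satisfy Assumption 2.*

*(a) If $\mathfrak F$ is uniformly stable, then (O) holds.*

*(b) Under Assumption 6, uniform stability, (O) and (H) are equivalent.*

*(c) Under Assumption 7, uniform stability and (O) are equivalent.*

*In (b) and (c), the bound on $G$ depends only on $\tau$, $c_0$ and the constants in (H) or (O).*

**Remark 11.** For a single system satisfying Assumption 6, (H) says that $\lambda^2\Phi(\Sigma)<1$ whenever an eigenvector of $A^\tau$, with eigenvalue $\lambda$, is invisible outside $\Sigma$. This is the type of condition found in [6, 7, 8], with equality now falling on the unstable side.

For a family, exact eigenvectors are not enough. Take $A=\alpha I+n^{-1}A_n$, where $A_n$ is the adjacency matrix of a path. Let each node measure itself with loss probability $q$. Every eigenvector has at least $n/2$ non-zero coordinates, so all large members are stable. Yet (H) fails for the family when $\alpha^2q\ge1$.

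## 5 About Assumptions 6 and 7

Assumption 6 restricts the dynamics and leaves the network free. It holds for reaction-diffusion and consensus-type models on undirected graphs, and for any real function of a graph Laplacian. Systems that satisfy it after a uniformly well-conditioned change of coordinates are covered as well.

Assumption 7 restricts the network and requires no symmetry. Its growth bound holds when the nodes lie in a Euclidean space of fixed dimension, with a minimum separation. The coefficients may vary arbitrarily between nodes.

The next result shows that (O) is not sufficient when both assumptions are dropped.

**Proposition 12.** *There is a family that satisfies Assumption 2, items 2–4 of Assumption 7, and (O), but is not uniformly stable.*

*Proof.* On the complete binary tree of depth $h$, let $(Ax)(i)=a\sum_jx(j)$, where $a>0$ and $j$ runs over the children of $i$. Each node measures its own state at every step, with independent losses of probability $q$. All noise covariances are identities. Choose $1/2<a^2q<1$, and let $h$ range over $\mathbb N$.

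1) Let $S_t$ be the set of nodes whose successful entry at time $t$ lies in $\Sigma$. If some $S_t$ is empty, then $\|A^tx\|\le\|O_T(\Sigma)x\|$, and (O) holds with $L=c_0^T$. Otherwise, $\pi(\Sigma)\le q^{|S_0|+T-1}$. The $\ell^1$ operator norm of $A$ is $a$, so $\|A^Tx_{S_0}\|\le a^T|S_0|^{1/2}\|x\|$. Hence
$$\pi(\Sigma)^{1/2}\|A^Tx\|\le\big(|S_0|q^{|S_0|-1}\big)^{1/2}(a^2q)^{T/2}\|x\|+c_0^T\|O_T(\Sigma)x\|.$$
This gives (O) for large $T$.

2) If $P_0=0$, then $P_t$ stays diagonal, because different nodes have disjoint sets of children. Also,
$$\mathbb EP_{t+1}(i,i)\ge1+a^2q\sum_j\mathbb EP_t(j,j).$$
At the root this yields $G\ge(2a^2q)^h$, which is unbounded. ∎

In this example each trajectory is harmless, but exponentially many of them reach the same node. Theorem 10 shows that self-adjointness prevents this accumulation, even on trees and expanders.

## 6 Computing $\pi$ and $\Phi$

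Put $\vartheta=1-1/c_0$. For an outage $\Sigma$, let $\Sigma_i$ be its part at sensor $i$, and let $k_t$ be its number of entries at time $t$. Let $p_{s,t}$ be the probability that all its entries with times in $[s,t)$ are missed. Let $\pi_{s,t}$ be the maximum of the same probability conditioned on $\varrho_{s-1}$.

**Lemma 13.** *Under Assumption 2, the following hold.*

*(a) $\pi_{s,u}\le\pi_{s,t}\pi_{t,u}$ for $s\le t\le u$, and $\pi_{s,t}\le\vartheta^{k_s+\dots+k_{t-1}}$.*

*(b) $\pi_{s,t}\le p_{s,t}\exp\big(c_0\sum_{u\ge s}\vartheta^{u-s}k_u\big)$.*

*(c) Let $\Sigma$ have length $\tau$. Let $D_{t,i}$ be the diagonal projection onto the states $e$ with $(t,i,e)\notin\Sigma$. Then*
$$\Phi(\Sigma)=\prod_i\Phi(\Sigma_i),\qquad\Phi(\Sigma_i)=\rho(\Pi_iD_{0,i}\cdots\Pi_iD_{\tau-1,i}),$$
*and $\Phi(\Sigma_i)^m\le\pi(\Sigma_i^{[m]})\le c_0\Phi(\Sigma_i)^m$ for all $m$.*

*Proof.* (a) The first claim is the Markov property. For the second, a chain avoids $k$ given states at its next step with probability at most $1-k/c_0\le\vartheta^k$.

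(b) The stationary law $\mu_i$ is at least $1/c_0$ at each state, and $|\Pi_i^k(e,e')-\mu_i(e')|\le\vartheta^k$ by Doeblin's bound. Suppose that sensor $i$ is first constrained at time $u\ge s$. Conditioning on $\varrho_{s-1,i}$ then multiplies its probability by at most $1+c_0\vartheta^{u-s}$. Multiply these factors over the sensors.

(c) Let $N$ be the displayed matrix product. The conditional probabilities of missing $\Sigma_i^{[m]}$ are the row sums of $N^m$. They differ by a factor of at most $c_0$, because the rows of $\Pi_i$ do so entrywise. The spectral radius of a non-negative matrix lies between its smallest and largest row sums. This gives the bounds, and independence gives the product formula. ∎

By (a), only outages with a bounded number of entries need to be checked in (O) and (H), however large the network is.

## 7 Application: Sensor scheduling on large graphs

In this section each node of a graph has a scalar state, which it measures directly. Assumption 2 is in force.

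### 7.1 Time-based schedule

Node $i$ transmits once per period, in an arbitrary slot $l_i\in\{0,\dots,\tau-1\}$. Its packet arrives if its channel is in a good state. From any state, the channel moves to a bad state with probability at most $q\in(0,1)$.

We assume that $0\le A\le\alpha I$. We also assume that $|A(i,j)|\ge1/c_0$ for adjacent nodes, and $A(i,j)=0$ for all other pairs $i\ne j$. The coefficients are otherwise arbitrary.

A *fort* [22] is a non-empty set $S$ of nodes such that no node outside $S$ has exactly one neighbour in $S$. The proof below is a quantitative form of the zero forcing argument of [23].

**Corollary 14.** *Let $f$ be a constant with $\alpha^{2\tau}q^f<1$. If all forts of all members have at least $f$ nodes, then the family is uniformly stable.*

*Proof.* We verify (H). Let $S$ be the set of nodes whose successful entries all lie in $\Sigma$, so that $\Phi(\Sigma)\le q^{|S|}$. If $|S|\ge f$, then $\lambda\ge q^{-f/2}$, which exceeds $\|A^\tau\|$ by a constant. We may therefore assume that $|S|<f$ and $1\le\lambda\le q^{-f/2}$.

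Let $\epsilon$ be the left side of (H), and let $\mu=\lambda^{1/\tau}$. For $y\ge0$ and $0\le l\le\tau$, we have $|y^l-\mu^l|\le|y^\tau-\mu^\tau|$. Hence $\|(A^l-\mu^lI)x\|\le\epsilon$. For $i\notin S$, the number $(A^{l_i}x)(i)$ is a coordinate of $O_\tau(\Sigma)x$. It follows that $\|x_{S^c}\|\le c\epsilon$.

If $S$ is non-empty, it is not a fort, so some $j\notin S$ has a unique neighbour $i\in S$. Row $j$ of $(A-\mu I)x$ gives $|x(i)|\le c\epsilon$. Remove $i$ from $S$ and repeat. After fewer than $f$ steps, we obtain $\|x\|\le c\epsilon$. ∎

A fort of a square grid meets at least one of any two consecutive rows. Otherwise, a node next to the nearest occupied row would have exactly one neighbour in it. So a grid of side $\ell$ has no fort smaller than $\lfloor\ell/2\rfloor$.

In a graph of minimum degree at least two, the edges touching a fort form a subgraph of minimum degree at least two. This subgraph contains a cycle, at least half of whose nodes lie in the fort. So each fort has size at least half the girth.

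Consequently, for **any** $\alpha$, $\tau$ and $q<1$, the above systems are uniformly stable on all sufficiently large grids. The same holds on all graphs of minimum degree at least two and sufficiently large girth.

### 7.2 Finitely many coefficient values

Now let every node transmit at every step, with independent losses of probability $q\in(0,1)$. Let $A$ be Hermitian, with entries in a fixed finite set.

**Corollary 15.** *Such a system has $G<\infty$ if and only if*
$$\lambda^2q^{|\operatorname{supp}x|+|\operatorname{supp}Ax|}<1\quad\text{whenever }A^2x=\lambda x,\ x\ne0.\tag{2}$$
*In that case, $G$ is bounded by a number that depends only on $q$, $c_0$ and the finite set, and not on the graph.*

*Proof.* Take $\tau=2$. If (2) fails, the outage formed by the supports of $x$ and $Ax$ violates (H).

Conversely, consider the family of all systems satisfying (2). In (H), we may assume that $\lambda\le c_0^2+1$. We may also assume that $\Sigma$ consists of the successful entries of node sets $S_0$ and $S_1$ at times $0$ and $1$. These sets then have bounded size.

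On vectors supported in $S_0$, consider the quadratic form
$$\|(A^2-\lambda I)x\|^2+\|(Ax)_{S_1^c}\|^2.$$
By (2), it is positive definite for all $\lambda$ in the compact interval $[q^{-(|S_0|+|S_1|)/2},\,c_0^2+1]$. Each row of $A$ has boundedly many non-zero entries. So the matrix of the form, as a polynomial in $\lambda$, belongs to a finite list. Its smallest eigenvalue is therefore at least a constant.

For general $x$, we have $\|x_{S_0^c}\|\le\|O_2(\Sigma)x\|$. Applying the above to $x_{S_0}$ proves (H). ∎

### 7.3 Example

Take $\tau=1$ and independent losses with $q=0.9$. On a square grid, let $A(i,i)=3$, and choose symmetric couplings arbitrarily in $[1/8,1/4]$. Then $2I\le A\le4I$. Since $16\cdot0.9^{27}<1$, Corollary 14 gives one bound on $G$ for all grids of side at least $54$. Without the couplings, stability would require $q<1/9$.

Precomputed gains cannot achieve this. Let $\Gamma_t$ be the diagonal matrix of arrival indicators. Consider an observer with error transition $A-K_t\Gamma_t$, where $K_t$ is deterministic, and let $X_t$ be its mean error covariance. Minimizing over $K_t$ gives, for $t\ge1$,
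$$X_{t+1}\ge A\Big(X_t^{-1}+\tfrac{1-q}{q}(\operatorname{diag}X_t)^{-1}\Big)^{-1}A^*.$$
By Hadamard's inequality, $\det X_{t+1}\ge|\det A|^2q^n\det X_t$. Every such observer therefore diverges when $q>1/4$.

## 8 Proof of the main result

Section 8.1 gives upper and lower bounds on the error covariance, and an inequality for random matrices. Section 8.2 proves the necessary conditions. Sections 8.3 and 8.4 prove sufficiency under Assumptions 6 and 7, respectively.

### 8.1 Preliminary results

#### 8.1.1 Bounds on the error covariance

Let $\tilde O_T$ denote $O_T$ with its missed rows replaced by zeros.

**Lemma 16.** *Let $T\in\tau\mathbb N$ be a constant. Suppose that each member has a matrix $K$, depending on $\varrho_0,\dots,\varrho_{T-1}$, with $\|K\|\le c$. Let $F_0=A^T-K\tilde O_T$, and let $F_l$ be the same function of the channel on $[lT,(l+1)T)$. If*
$$\big\|\mathbb E\big[(F_{m-1}\cdots F_0)(F_{m-1}\cdots F_0)^*\big]\big\|\le4^{-m}\quad\text{for all }m,\tag{3}$$
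*then the family is uniformly stable.*

*Proof.* Update an estimate once every $T$ steps. Multiply it by $A^T$, and add $K$ times the difference between the received measurements and their predictions. The error obeys $e_{l+1}=F_le_l+n_l$. Given the channel, $e_0$ and the $n_l$ are independent, and each $n_l$ has covariance at most $cI$.

By (3), periodicity and the optimality of the Kalman filter, $\|\mathbb EP_{lT}\|\le4^{-l}\|P_0\|+c$. The remaining times are covered by $P_{t+1}\le AP_tA^*+Q$. ∎

**Lemma 17.** *Let $\Sigma$ have length $T$, and put $a_t=\|A^tx\|^2$. Suppose that $a_t>(T+1)\|O_T(\Sigma)x\|^2$ for $0\le t\le T$. Then*
$$a_u\sum_{t=0}^u\frac{p_{t,u}}{a_t}\le2c_0G\quad\text{for }0\le u\le T.$$

*Proof.* Count time from a positive multiple $t_0$ of $\tau$. Condition on the channel, on the measurements before time $u$, and on the initial state of the system. The last conditioning can only reduce $P_u$. The later states up to time $u$ are then Gaussian, with inverse covariance given by the form
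$$\mathcal J(\xi)=\sum_{t\le u}\|Q^{-1/2}(\xi_t-A\xi_{t-1})\|^2+\sum_{t<u}\sum_i\|R_{t,i}^{-1/2}C_{t,i}\xi_t\|^2 .$$
Here $C_{t,i}$ and $R_{t,i}$ are the realized matrices, and $\xi$ vanishes at the initial time. By the Cauchy–Schwarz inequality, $P_u\ge\xi_u\xi_u^*/\mathcal J(\xi)$ for every $\xi\ne0$.

Let $r\in[0,u]$ be the smallest time such that all entries of $\Sigma$ in $[r,u)$ are missed. Put $h_t=\sum_{l=r}^t1/a_l$. Take $\xi_t=h_tA^tx$ for $t\ge r$, and $\xi_t=0$ before. Then
$$\mathcal J(\xi)\le c_0h_u+c_0h_u^2\|O_T(\Sigma)x\|^2\le2c_0h_u .$$
Hence $P_u\ge h_u(A^ux)(A^ux)^*/(2c_0)$. Since $\mathbb P(r\le t)=p_{t,u}$, we have $\mathbb Eh_u=\sum_{t\le u}p_{t,u}/a_t$. Take expectations and let $t_0\to\infty$. ∎

#### 8.1.2 A dimension-free inequality

Let $\omega_i$, $i\in\mathcal V$, be independent random variables with finitely many values. A matrix function of $(\omega_i)$ has *degree at most $k$* if it is a sum of functions, each depending on at most $k$ variables. Define
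$$[\![F]\!]=\inf\sum_{k\ge0}e^{\sqrt k}\max_\omega\|F_k(\omega)\|,$$
where the infimum is over all expansions $F=\sum_kF_k$ in which $F_k$ has degree at most $k$.

This is a norm, and it satisfies
$$\max_\omega\|F\|\le[\![F]\!]=[\![F^*]\!],\qquad[\![FF']\!]\le[\![F]\!]\,[\![F']\!].$$
Suppose that $H$ has degree at most one and $0\le H\le aI$. Then $\mathsf T_k(2H/a-I)$ has degree at most $k$ and norm at most one. So the function $g$ of (F3) satisfies
$$[\![g(H)]\!]\le\sum_k|g_k|e^{\sqrt k}.\tag{4}$$

**Lemma 18.** *Let $\kappa_i=\kappa_i(\omega_i)\in\{0,\dots,d\}$ and $s\ge1$ satisfy $\mathbb E[s^{\kappa_i}\mathbf 1_{\kappa_i\ge1}]\le1/2$ for all $i$. Let $N\ge0$ be an integer. If $F=0$ whenever $\sum_i\kappa_i<N$, then*
$$\|\mathbb EF\|\le[\![F]\!]\,\big(512\,d^2N^4/s\big)^N,$$
*where the last factor is one for $N=0$.*

*Proof.* Assume that $N\ge1$. For $y\in[0,s]$, define a product law $\mathbb P_y$ as follows. Each value of $\omega_i$ with $\kappa_i\ge1$ has its probability multiplied by $y^{\kappa_i}$. The remaining mass is shared among the values with $\kappa_i=0$, in their original proportions. Then $\mathbb P_1=\mathbb P$, and each marginal probability is a polynomial in $y$ of degree at most $d$.

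Fix unit vectors $u,v$ and an expansion of $F$. Put $\phi(y)=u^*\mathbb E_y[F]v$ and $\phi_k(y)=u^*\mathbb E_y[F_k]v$. By the hypothesis on $F$, the polynomial $\phi$ is divisible by $y^N$.

The polynomial $\phi_k$ has degree at most $kd$, and is bounded by $\max\|F_k\|$ on $[0,s]$. Apply (F2) $N$ times, and use $k^{2N}\le(4N)^{4N}e^{\sqrt k}$. This gives
$$\max_{[0,s]}|\phi_k^{(N)}|\le\big(512\,d^2N^4/s\big)^Ne^{\sqrt k}\max_\omega\|F_k\|.$$
The series $\phi=\sum_k\phi_k$ can thus be differentiated termwise. Taylor's formula gives $|\phi(1)|\le\max_{[0,1]}|\phi^{(N)}|$, and the claim follows. ∎

Neither the number of variables nor the size of $F$ appears in this bound.

### 8.2 Proof of the necessary conditions in Theorem 10

The proof has three steps. The first two prove part (a), and the third shows that (O) implies (H).

1) Suppose that the family is uniformly stable. Choose a constant $k$ with $c_0^2\vartheta^k\le1/4$. Let $T\in\tau\mathbb N$, to be fixed below, and put $L^2=(T+1)c_0^{2T}$.

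Inequality (O) is immediate if $|\Sigma|>kT$, if $\pi(\Sigma)=0$, or if $\|A^Tx\|\le L\|O_T(\Sigma)x\|$. We exclude these cases. Since $a_t\ge c_0^{-2T}a_T$, Lemma 17 then applies.

Put $\ell_t=\sum_{u\ge t}\vartheta^{u-t}k_u$, and call $t\in[0,T]$ *light* if $\ell_t\le2c_0k$. As $\sum_{t\ge0}\ell_t\le c_0kT$, at least $T/2$ times are light. By Lemma 13(b), $\pi_{t,u}\le cp_{t,u}$ for light $t$. Define
$$b_t=\pi_{0,t}a_t,\qquad S_u=\sum_{t\le u,\ t\text{ light}}1/b_t .$$
Lemmas 13(a) and 17 give $b_uS_u\le c_1$, with $c_1$ independent of $T$.

2) At each light time $u$, we get $S_u-S_{u-1}=1/b_u\ge S_{u-1}/c_1$. If $t_1$ is the first light time, it follows that
$$b_T\le c_1(1+1/c_1)^{1-T/2}\,b_{t_1}.$$
From $k_t=\ell_t-\vartheta\ell_{t+1}$, we obtain
$$\sum_{t<t_1}k_t=(1-\vartheta)\sum_{t<t_1}\ell_t+\vartheta(\ell_0-\ell_{t_1})\ge2kt_1 .$$
Hence $b_{t_1}\le(c_0^2\vartheta^{2k})^{t_1}\|x\|^2\le\|x\|^2$. For a large constant $T$, we conclude that $b_T\le\|x\|^2/4$. This proves (O).

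3) Suppose that (O) holds, and let $m=T/\tau$. In (H), we may assume that $\|x\|=1$ and $\lambda\le c_0^\tau+1$. Let $\epsilon$ be the left side of (H). Then
$$\|A^{j\tau}x-\lambda^jx\|\le c\epsilon\quad(j\le m),\qquad\|O_T(\Sigma^{[m]})x\|\le c\epsilon .$$
By Lemma 13(c), $\pi(\Sigma^{[m]})\ge\Phi(\Sigma)^m\ge\lambda^{-2m}$. So (O) gives $1-c\epsilon\le1/2+c\epsilon$, and $\epsilon$ is at least a constant. ∎

### 8.3 Proof of the sufficient condition under Assumption 6

Assume (H). We expand $A^T$, modulo the received measurements, into products of random matrices. Each product vanishes unless enough outages have occurred to account for its size. Lemma 18 then bounds its second moment.

#### 8.3.1 First step

We begin by giving each outage an integer cost. Put $B=A^\tau$ and $b=c_0^\tau$, so that $0\le B\le bI$. Choose $\beta>0$ with $b(e^\beta-1)\le\eta/2$. For $\Sigma$ of length $\tau$ and $0<\lambda\le b$, let
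$$H(\Sigma,\lambda)=(B-\lambda I)^2+O_\tau(\Sigma)^*O_\tau(\Sigma).$$
Fix a constant $a>\eta^2/8$ such that all these matrices are at most $aI$.

**Lemma 19.** *There are constants $\gamma>0$ and $\bar\kappa\in\mathbb N$ with $e^{\gamma\bar\kappa-\beta}>b^2$, and integers $\kappa(\Sigma_i)\in[0,\bar\kappa]$ that vanish exactly when $\Sigma_i$ is empty, with the following properties. Here $\kappa(\Sigma)=\sum_i\kappa(\Sigma_i)$.*

*(a) If $\Sigma_i\neq\emptyset$, then $\Phi(\Sigma_i)\le e^{-\gamma(\kappa(\Sigma_i)+1)}$.*

*(b) If $0<\lambda\le b$ and $\lambda^2\ge e^{\gamma\kappa(\Sigma)-\beta}$, then $H(\Sigma,\lambda)\ge(\eta^2/8)I$.*

*Proof.* For non-empty $\Sigma_i$, put $\phi_i=-\log\Phi(\Sigma_i)$. By Lemma 13(a), $\phi_i\ge\phi_*:=-\log\vartheta$. Choose $\gamma<\phi_*/2$ so small that
$$\frac{y}{1-2\gamma/\phi_*}\le y+\beta\quad\text{for }0\le y\le2\log b+\beta .$$
Choose $\bar\kappa$ as required, and set $\kappa(\Sigma_i)=\min\{\lfloor\phi_i/\gamma\rfloor-1,\bar\kappa\}$. Then (a) holds.

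In (b), we have $\gamma\kappa(\Sigma)\le2\log b+\beta<\gamma\bar\kappa$. So no cost is truncated, and $\gamma\kappa(\Sigma_i)\ge(1-2\gamma/\phi_*)\phi_i$ for each non-empty $\Sigma_i$. Summing gives $-\log\Phi(\Sigma)\le\gamma\kappa(\Sigma)+\beta$, and hence $(e^\beta\lambda)^2\Phi(\Sigma)\ge1$.

Apply (H) at $e^\beta\lambda$. By the choice of $\beta$, the left side of (H) at $\lambda$ is at least $\eta\|x\|/2$. This proves (b). ∎

Let $W$ be a large integer, and put
$$m=W^5,\qquad\delta=W^{-4},\qquad s=e^{\gamma W},\qquad T=\tau Wm .$$
Until $W$ is fixed at the end of this subsection, the constants $c$ do not depend on it.

Divide $[0,T)$ into windows $j=0,\dots,m-1$, each of $W$ periods. Let $\Lambda^j$ be the outage of length $\tau$ formed by the entries that are missed in every period of window $j$. We apply Section 8.1.2 with
$$\omega_i=(\varrho_{0,i},\dots,\varrho_{T-1,i}),\qquad\kappa_i=\sum_j\kappa(\Lambda^j_i)\le\bar\kappa m .$$

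Given the earlier windows, $\Lambda_i^j$ equals a given non-empty $\Sigma_i$ with probability at most $c_0s^{-\kappa(\Sigma_i)-1}$. This follows from Lemmas 13(c) and 19(a). There are at most $2^{\tau c_0}$ such sets, so $\mathbb Es^{\kappa_i}\le(1+c/s)^m$.

Conditioning on $\varrho_T$ keeps the $\omega_i$ independent, and multiplies their marginal probabilities by at most $c_0$. Thus, for large $W$,
$$\mathbb E\big[s^{\kappa_i}\mathbf 1_{\kappa_i\ge1}\mid\varrho_T\big]\le2c_0\big((1+c/s)^m-1\big)\le\tfrac12 .\tag{5}$$

#### 8.3.2 Second step

Write $X\equiv X'$ if $X-X'=K\tilde O_T$, where $K$ is a function of $(\omega_i)$ whose norm is bounded in terms of $W$ and the constants only. This relation is preserved by sums, and by left multiplication with matrices that are bounded in the same sense.

Take $g$ from (F3), with $a'=\eta^2/8$. For $0<\lambda\le b$, put
$$H_{j,\lambda}=H(\Lambda^j,\lambda),\qquad Z_{j,\lambda}=I-g(H_{j,\lambda})H_{j,\lambda}.$$
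The matrix $H_{j,\lambda}$ has degree at most one. By (4) and Lemma 19(b),
$$[\![Z_{j,\lambda}]\!]\le c,\qquad Z_{j,\lambda}=0\ \text{ if }\lambda^2\ge e^{\gamma\kappa(\Lambda^j)-\beta}.\tag{6}$$

**Lemma 20.** *For $e^{-\beta/2}\le\lambda\le b$, there is a matrix $Y_{j,\lambda}$ of degree at most one, with $\|Y_{j,\lambda}\|\le cW$, such that*
$$B^{jW}\equiv Z_{j,\lambda}B^{jW}+g(H_{j,\lambda})Y_{j,\lambda}\big((B/\lambda)^W-I\big)B^{jW}.\tag{7}$$

*Proof.* For $0\le l<W$, let $\Gamma_l$ be the projection onto the entries that are first received in period $l$ of window $j$. Put $X_l=O_\tau^*\Gamma_lO_\tau$. Each $X_l$ has degree at most one and norm at most $c$. Moreover,
$$H_{j,\lambda}=(B-\lambda I)^2+\sum_lX_l,\qquad X_lB^{jW+l}\equiv0 .$$
It follows that
$$H_{j,\lambda}B^{jW}\equiv\Big[(B-\lambda I)^2-\sum_lX_l\big((B/\lambda)^l-I\big)\Big]B^{jW}.$$
The continuous function $h_l(y)=(y^l-1)/(y^W-1)$ takes values in $[0,1]$ for $y\ge0$. The bracket equals $Y_{j,\lambda}((B/\lambda)^W-I)$, where
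$$Y_{j,\lambda}=\lambda(B-\lambda I)h_1(B/\lambda)-\sum_lX_lh_l(B/\lambda).$$
Multiplying on the left by $g(H_{j,\lambda})$ gives (7). ∎

We now choose the value of $\lambda$ for each window. The choice depends on a deterministic vector $U=(u_0,\dots,u_{m-1})\in\{0,\dots,\bar\kappa\}^m$. In the third step, $u_j$ will record the cost already accounted for in window $j$.

Start with $\lambda_{m-1}=b$ and proceed backwards. Call window $j$ *tested* if $\lambda_j^2\ge e^{\gamma u_j-\beta}$. Put $\lambda_{j-1}=e^{-\delta}\lambda_j$ if it is tested, and $\lambda_{j-1}=\lambda_j$ otherwise. For $0\le j\le m$, define
$$\nu_j(U)=\prod_{l=j}^{m-1}\lambda_l^W,\qquad z_j(U)=\nu_j(U)B^{jW}.$$
In particular, $z_0=\nu_0I$ and $z_m=A^T$.

**Lemma 21.** *For large $W$, the following hold.*

*(a) Each $\nu_j(U)$ is non-decreasing in $U$.*

*(b) $\nu_0(U)^2\le s^{u_0+\dots+u_{m-1}}\exp(-\beta Wm+cm)$.*

*(c) For $0\le k\le m$, there are matrices $M$ and $M_j$, depending on $U$ and $k$, with $[\![M]\!],[\![M_j]\!]\le3\sqrt m$, such that*
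$$z_k(U)\equiv\nu_0(U)M+\sum_{j\text{ tested}}M_jZ_{j,\lambda_j}z_j(U).\tag{8}$$

*Proof.* (a) Let $U'\ge U$. We show that $\lambda_j'\ge\lambda_j$ by backward induction. All these numbers have the form $be^{-k\delta}$. If $\lambda_j'>\lambda_j$, then $\lambda_{j-1}'\ge\lambda_j\ge\lambda_{j-1}$. If $\lambda_j'=\lambda_j$ and window $j$ is tested for $U'$, then it is also tested for $U$.

(b) A tested window has $\lambda_j\ge e^{-\beta/2}$, and it lowers $\log\lambda$ by $\delta$. So at most $cW^4$ windows are tested. An untested window has $\lambda_j^2<e^{\gamma u_j-\beta}$. A tested one satisfies the same bound with the extra factor $b^2e^\beta$. Raise these bounds to the power $W$ and multiply them.

(c) The $z_j$ commute and are positive semidefinite. For $0<j<m$, the product $z_{j+1}z_{j-1}$ equals $e^{-\delta W}z_j^2$ if $j$ is tested, and $z_j^2$ otherwise. By the arithmetic-geometric mean inequality, $2z_j-z_{j+1}-z_{j-1}$ is at most $\delta Wz_j$ in the first case, and at most zero in the second. Also, $z_m\le z_{m-1}$, because $B\le bI$. Summation by parts gives
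$$\begin{aligned}\sum_{j=0}^{m-1}(z_{j+1}-z_j)^2&=z_0(z_0-z_1)+z_m(z_m-z_{m-1})+\sum_{j=1}^{m-1}z_j(2z_j-z_{j+1}-z_{j-1})\\&\le z_0^2+\delta W\sum_{j\text{ tested}}z_j^2 .\end{aligned}$$
Let $\Delta$ stack all the differences $z_{j+1}-z_j$, and let $\mathbf z$ stack the tested $z_j$. By (F1), there are deterministic contractions $E_0$ and $E_1$ with
$$\Delta=\nu_0E_0+\sqrt{\delta W}\,E_1\mathbf z.\tag{9}$$

For each tested $j$, multiply (7) by $\nu_j$, with $\lambda=\lambda_j$. Stacking the results gives $\mathbf z\equiv\mathbf Z\mathbf z+\mathbf R\Delta$. Here $\mathbf Z=\operatorname{diag}(Z_{j,\lambda_j})$. The matrix $\mathbf R$ first selects the tested blocks, and then applies $g(\operatorname{diag}(H_{j,\lambda_j}))\operatorname{diag}(Y_{j,\lambda_j})$. Both block-diagonal matrices in this product have degree at most one, so (4) gives $[\![\mathbf R]\!]\le cW$.

Hence $[\![\sqrt{\delta W}E_1\mathbf R]\!]\le cW^{-1/2}\le1/2$. By the Neumann series, $J=(I-\sqrt{\delta W}E_1\mathbf R)^{-1}$ satisfies $[\![J]\!]\le2$. Substituting in (9), we obtain
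$$\Delta\equiv J\big(\nu_0E_0+\sqrt{\delta W}\,E_1\mathbf Z\mathbf z\big).$$
Finally, $z_k$ is $\nu_0I$ plus the sum of the first $k$ blocks of $\Delta$. That summation has norm at most $\sqrt m$, and (8) follows. ∎

#### 8.3.3 Third step

Let $\mathbf e_j$ be the $j$-th unit vector. If window $j$ is tested, then $u_j<\bar\kappa$. By Lemma 21(a), $z_j(U)$ is a multiple of $z_j(U+\mathbf e_j)$ by a scalar in $(0,1]$. We can therefore apply (8) again to each term of its sum, with $U+\mathbf e_j$ in place of $U$.

Start from $A^T=z_m(0)$. The process ends after at most $\bar\kappa m$ rounds, and gives
$$A^T\equiv F:=\sum_{\mathbf j}\nu_0(U_{\mathbf j})F_{\mathbf j}.$$
The sum runs over at most $(m+1)^{\bar\kappa m}$ sequences $\mathbf j=(j_1,\dots,j_N)$, with $0\le N\le\bar\kappa m$ and $U_{\mathbf j}=\mathbf e_{j_1}+\dots+\mathbf e_{j_N}$.

Up to a scalar in $(0,1]$, $F_{\mathbf j}$ is a product of $N+1$ matrices of type $M$ and $N$ matrices of type $Z$. Hence $[\![F_{\mathbf j}]\!]\le(c\sqrt m)^{N+1}$.

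Suppose that $U_{\mathbf j}$ has $u_j\ge1$. Then $F_{\mathbf j}$ contains a factor $Z_{j,\lambda}$ with $\lambda^2\ge e^{\gamma(u_j-1)-\beta}$. By (6), this factor vanishes unless $\kappa(\Lambda^j)\ge u_j$. Summing over $j$, we see that $F_{\mathbf j}=0$ whenever $\sum_i\kappa_i<N$.

In view of (5), Lemma 18 applies to $F_{\mathbf j}F_{\mathbf j}^*$, conditionally on $\varrho_T$. Together with Lemma 21(b), it gives
$$\begin{aligned}\nu_0(U_{\mathbf j})^2\big\|\mathbb E[F_{\mathbf j}F_{\mathbf j}^*\mid\varrho_T]\big\|&\le s^Ne^{-\beta Wm+cm}(cm)^{N+1}\Big(\frac{512(\bar\kappa m)^6}{s}\Big)^N\\&\le\exp(-\beta Wm+cm\log m).\end{aligned}$$
The map $X\mapsto\|\mathbb E[XX^*\mid\varrho_T]\|^{1/2}$ satisfies the triangle inequality. Summing over $\mathbf j$, and using $m=W^5$, we get
$$\big\|\mathbb E[FF^*\mid\varrho_T]\big\|\le\exp\big(-m(\beta W-c\log W)\big).$$
Fix a constant $W$ for which the right side is at most $1/4$.

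We have $F=A^T-K\tilde O_T$, with $\|K\|$ bounded by a constant. By the Markov property, $\mathbb E[FF^*\mid\varrho_t,\ t\ge T]\le I/4$. Applying this successively to $F_0,F_1,\dots$ gives (3). Lemma 16 now yields uniform stability, which completes the proof of Theorem 10(b). ∎

### 8.4 Proof of the sufficient condition under Assumption 7

Assume (O), with constants $T$ and $L$. In this subsection, $B=A^T$, $O=O_T$, and a *block* consists of $T$ time steps. We estimate the state at each node from nearby measurements. A short initial stage confines the local uncertainty to a subspace of bounded dimension. After that, only polynomially many outages need to be considered.

#### 8.4.1 First step

Fix a node $o$. Let $\Omega_\sigma$ multiply the state and the outputs of node $i$ by $e^{-\sigma\mathrm d(o,i)}$, and put $\|x\|_\sigma=\|\Omega_\sigma x\|$. By Assumption 7 and the Schur test, $\|\Omega_\sigma X\Omega_\sigma^{-1}-X\|\le c\sigma$ for small $\sigma$, when $X$ is $A$ or the stack of the $C_{t,i}^{(e)}$ at one time. The same bound then holds for $B$ and $O$.

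Apply (O) and item 4 of Assumption 7 to $\Omega_\sigma x$. For a small constant $\sigma$, we obtain
$$\pi(\Sigma)^{1/2}\|Bx\|_\sigma\le\tfrac34\|x\|_\sigma+L\|O_T(\Sigma)x\|_\sigma,\qquad\|x\|_\sigma\le c\|Ox\|_\sigma.\tag{10}$$
By (F1), $\Omega_\sigma OB=\Xi\,\Omega_\sigma O$ for some $\Xi$ with $\|\Xi\|\le c$. Let $b\ge2$ be a constant that bounds $\|\Xi\|$, and also the norms of $B$ and $O$ with respect to $\|\cdot\|_\sigma$ and $\|\cdot\|_{\sigma/2}$.

Consider $M$ blocks and the ball of radius $M^2$ around $o$. The number of scalar outputs of this ball in one block is at most some $D\ge1$ that grows polynomially in $M$. Let $\mathcal O$ consist of the rows of $\tilde O_{MT}$ that belong to the ball. Define
$$\epsilon_0=b^Me^{-\sigma M^2/2},\qquad\mathcal X=\{x:\|x\|_{\sigma/2}\le1,\ \|\mathcal Ox\|\le\epsilon_0\},\qquad\zeta_o=\max_{x\in\mathcal X}\|B^Mx\|_\sigma .$$
Note that $\zeta_o\le b^M$.

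#### 8.4.2 Second step

**Lemma 22.** *As $M\to\infty$, $\mathbb E[\zeta_o^2\mid\varrho_{-1}]\to0$, uniformly over the family, $o$ and $\varrho_{-1}$.*

*Proof.* Choose $\epsilon\in(0,1)$ with $(4b/3)^\epsilon<4/3$, and an integer $k$ with $b^2\vartheta^{\epsilon k/c_0}<1$. Put $M_1=\lceil\epsilon M\rceil$.

1) For $x\in\mathcal X$ and $j<M$, let $\psi_j$ be the restriction of $\Omega_\sigma OB^jx$ to the ball. The discarded part has norm at most $\epsilon_0$. So do the received coordinates of $\psi_j$. If $X$ is the compression of $\Xi$ to the ball, then
$$\|\psi_{j+1}-X\psi_j\|\le b\epsilon_0 .$$

2) We define subspaces $V_0,\dots,V_{M_1}$, where $V_j$ depends only on the channel before block $j$. Let $V_0$ be the whole output space of the ball.

Given $V_j$, take a basis matrix and a set $I_j$ of $\dim V_j$ rows whose minor has maximum modulus. By Cramer's rule, $V_j$ has a basis $(\mathbf b_r)_{r\in I_j}$ that restricts to the standard basis on $I_j$, and whose coordinates all have modulus at most one. Put
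$$V_{j+1}=X\operatorname{span}\{\mathbf b_r:\ r\in I_j\text{ is missed in block }j\}.$$
Any $k$ scalar outputs involve at least $k/c_0$ entries. By Lemma 13(a),
$$\mathbb E\Big[\tbinom{\dim V_{j+1}}k\ \Big|\ \text{channel before block }j\Big]\le\vartheta^{k/c_0}\tbinom{\dim V_j}k .$$
Consequently,
$$\mathbb P(\dim V_{M_1}\ge k\mid\varrho_{-1})\le D^k\vartheta^{kM_1/c_0}.\tag{11}$$

3) Let $v\in V_j$ be nearest to $\psi_j$, at distance $d_j$. The received coordinates of $v$ have norm at most $d_j+\epsilon_0$. Deleting the corresponding terms from $v=\sum_rv(r)\mathbf b_r$ therefore changes $v$ by at most $D(d_j+\epsilon_0)$. Using step 1, we get
$$d_{j+1}+\epsilon_0\le3bD(d_j+\epsilon_0),\qquad d_0=0 .$$
From block $M_1$ on, we propagate the nearest vector by $X$ alone, and the same recursive bound holds. Hence each $x\in\mathcal X$ has some $v\in V_{M_1}$ with
$$\|\psi_j-X^{j-M_1}v\|+\epsilon_0\le\epsilon_1:=(3bD)^M\epsilon_0,\qquad M_1\le j<M.\tag{12}$$
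Here $\epsilon_1=\exp(-\sigma M^2/2+O(M\log M))$.

4) Suppose that $\dim V_{M_1}<k$. For $v\in V_{M_1}$, let $\Sigma^j(v)$ be the set of entries of block $j$ at which some coordinate of $X^{j-M_1}v$ has real or imaginary part of modulus above $\epsilon_1$. By (F4), the sequence $(\Sigma^j(v))_{M_1\le j<M}$ takes at most $(4DM+1)^{2k}$ values. The list of these values is determined before block $M_1$.

Let $v$ correspond to $x\in\mathcal X$ as in (12). Every entry of $\Sigma^j(v)$ has a coordinate at which $|\psi_j|>\epsilon_0$, so it is missed. Outside $\Sigma^j(v)$, we have
$$\|O_T(\Sigma^j(v))B^jx\|_\sigma\le4\sqrt D\,\epsilon_1 .$$
Iterating (10) gives
$$\|B^Mx\|_\sigma\prod_{j=M_1}^{M-1}\pi(\Sigma^j(v))^{1/2}\le\epsilon_2:=(3/4)^{M-M_1}b^{M_1}+16L\sqrt D\,\epsilon_1 .$$
By the choice of $\epsilon$, the number $\epsilon_2$ decays exponentially in $M$.

5) Given the first $M_1$ blocks, a sequence $(\Sigma^j)$ in the list is entirely missed with probability at most $\prod_j\pi(\Sigma^j)$. Each sequence therefore contributes at most $\epsilon_2^2$ to the expectation of $\zeta_o^2$. With (11), this gives
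$$\mathbb E[\zeta_o^2\mid\varrho_{-1}]\le b^{2M}D^k\vartheta^{kM_1/c_0}+(4DM+1)^{2k}\epsilon_2^2 .$$
Both terms tend to zero. ∎

#### 8.4.3 Third step

By the growth bound, there is a constant $\theta$ such that the symmetric matrix $\Theta(i,j)=\theta e^{-\sigma\mathrm d(i,j)/2}$ has row sums at most $1/2$. In particular, $\|\Theta\|\le1/2$. Using Lemma 22, fix a constant $M$ with $\mathbb E[\zeta_o^2\mid\varrho_{-1}]\le\theta^2$.

By homogeneity, for every $x$,
$$\|(B^Mx)(o)\|^2\le\zeta_o^2\big(\|x\|_{\sigma/2}^2+\epsilon_0^{-2}\|\mathcal Ox\|^2\big).$$
So (F1) gives $(B^Mx)(o)=f_ox+K_o\mathcal Ox$, where $\|f_ox\|\le\zeta_o\|x\|_{\sigma/2}$ and $\|K_o\|\le b^M/\epsilon_0$.

Stacking these rows over $o$, we obtain $A^{MT}=F+K\tilde O_{MT}$. Each sensor is used by boundedly many nodes, so $\|K\|\le c$. Also,
$$\mathbb E\big[\|F(o,j)\|^2\mid\varrho_{-1}\big]\le\Theta(o,j)^2 .$$

Expand a block of $F_{m-1}\cdots F_0$ as a sum over paths of nodes. By Minkowski's inequality and successive conditioning on the past, the norm of its $(o,j)$ block has root mean square at most $\Theta^m(o,j)$. For any vector $u$, let $\bar u(i)=\|u(i)\|$. A second use of Minkowski's inequality gives
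$$\mathbb E\|(F_{m-1}\cdots F_0)^*u\|^2\le\|\Theta^m\bar u\|^2\le4^{-m}\|u\|^2 .$$
This is (3), with horizon $MT$. Lemma 16 completes the proof of Theorem 10(c). ∎

## 9 Conclusion

For sensors driven by independent, uniformly positive Markov channels, we characterized when the expected error covariance of the Kalman filter has a bound independent of the size of the system. The characterization covers all self-adjoint dynamics, and general dynamics with exponentially decaying couplings on uniformly observable networks of polynomial growth. In both cases it is enough to examine one trajectory and one outage of bounded size at a time, although a large network suffers many outages at once. This principle fails on directed trees. Our bounds on the error are not optimized, and channels that are correlated across sensors are not treated.

## References

[1] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan and S. S. Sastry. Kalman filtering with intermittent observations. *IEEE Trans. Automat. Control*, 49(9), 2004.

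[2] X. Liu and A. Goldsmith. Kalman filtering with partial observation losses. *Proc. IEEE Conf. Decision and Control*, 2004.

[3] M. Huang and S. Dey. Stability of Kalman filtering with Markovian packet losses. *Automatica*, 43(4), 2007.

[4] D. E. Quevedo, A. Ahlén and K. H. Johansson. State estimation over sensor networks with correlated wireless fading channels. *IEEE Trans. Automat. Control*, 58(3), 2013.

[5] Y. Mo and B. Sinopoli. Kalman filtering with intermittent observations: tail distribution and critical value. *IEEE Trans. Automat. Control*, 57(3), 2012.

[6] S. Y. Park and A. Sahai. Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling. arXiv:1308.6107, 2013.

[7] E. Rohr, D. Marelli and M. Fu. Kalman filtering with intermittent observations: on the boundedness of the expected error covariance. *IEEE Trans. Automat. Control*, 59(10), 2014.

[8] D. Marelli, T. Sui, E. Rohr and M. Fu. Stability of Kalman filtering with a random measurement equation: application to sensor scheduling with intermittent observations. arXiv:1806.08098, 2018.

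[9] B. Bamieh, F. Paganini and M. A. Dahleh. Distributed control of spatially invariant systems. *IEEE Trans. Automat. Control*, 47(7), 2002.

[10] N. Motee and A. Jadbabaie. Optimal control of spatially distributed systems. *IEEE Trans. Automat. Control*, 53(7), 2008.

[11] S. Kar, B. Sinopoli and J. M. F. Moura. A random dynamical systems approach to filtering in large-scale networks. arXiv:0910.0918, 2009.

[12] A. Vakili and B. Hassibi. On the steady-state performance of Kalman filtering with intermittent observations for stable systems. *Proc. IEEE Conf. Decision and Control*, 2009.

[13] B. Rong, L. Shi and L. Qiu. Networked state estimation of MIMO systems. *Proc. IEEE Conf. Decision and Control*, 2012.

[14] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

[15] C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel. A new approach to strong convergence. arXiv:2405.16026, 2024.

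[16] S. Agmon and L. Nirenberg. Properties of solutions of ordinary differential equations in Banach space. *Comm. Pure Appl. Math.*, 16, 1963.

[17] R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.*, 3, 1972.

[18] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[19] L. Rodino. *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific, 1993.

[20] M. L. J. Hautus. Controllability and observability conditions of linear autonomous systems. *Indag. Math.*, 31, 1969.

[21] H. Fawzi, P. Tabuada and S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Automat. Control*, 59(6), 2014.

[22] B. Brimkov, C. C. Fast and I. V. Hicks. Computational approaches for zero forcing and related problems. *European J. Oper. Res.*, 273(3), 2019.

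[23] N. Monshizadeh, S. Zhang and M. K. Camlibel. Zero forcing sets and controllability of dynamical systems defined on graphs. *IEEE Trans. Automat. Control*, 59(9), 2014.
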